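# Nearly Instance-Optimal Anytime Load Balancing by Monotonic Local Deals in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotonic load balancing algorithm may be stopped at any time, since its state never gets worse. This does not say how good the state is when the algorithm is stopped. We show that it can be nearly the best possible, on every graph and for every initial load.

Our algorithms are synchronous and randomized, and their guarantees hold with high probability. The nodes know a bound $N$ on the network size and on the loads, and nothing else about the global input. The first algorithm uses $O(\log N)$-bit messages and moves single tokens, always to a less loaded neighbor. Simultaneously for all $T$, after $O((T+\Lambda)\log^6N)$ rounds it matches every off-line schedule of $T$ single-token rounds, up to an additive constant. Here $\Lambda$ is the largest initial load difference between neighbors. The comparison covers the average load of the $k$ most loaded nodes and of the $k$ least loaded nodes, for every $k$.

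When transfers may have any size, we obtain additive error $\epsilon$ with slowdown $O((K/\epsilon)\log^6N)$, where $K$ is the initial discrepancy and loads are measured in units of $\epsilon$ when defining $N$. We prove that slowdown $\Omega(K/\epsilon)$ is necessary, even for a centralized monotonic algorithm.

## 1 Introduction

In the load balancing problem, each node $v$ of a connected graph $G=(V,E)$ with $n$ nodes holds a load $x_v\ge0$. Neighbors hand load to each other in order to even the loads out. The *discrepancy* is the difference between the largest and the smallest load, and $K$ denotes its initial value. The *local imbalance* is $\max_{uv\in E}|x_u-x_v|$, and $\Lambda\le K$ denotes its initial value.

Computation proceeds in synchronous rounds. In a round, a node exchanges short messages with all its neighbors and takes part in at most one *deal*, that is, one load transfer over an edge. In the *unit deal* setting, loads are integers and each deal moves one token. In the *large deal* setting, a deal may move any amount. A deal from $u$ to $v$ is *monotonic* if its amount is at most $x_u-x_v$. A *schedule* is any sequence of rounds of deals. It may be chosen off-line, with knowledge of the whole input and of the deadline.

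Starting with Cybenko [7], most research has bounded the balancing time through parameters of the graph, such as its spectral gap [3, 19, 21] or its expansion [12]. Dinitz, Dolev and Kumar [8] put forward two further goals for general graphs. An algorithm should be *anytime*, so that it can be interrupted safely. It should also have no "entrance fee", so that an imbalance that is easy to fix is fixed quickly. Their deal-agreement algorithms are anytime, and they illustrate the second goal by examples. Two gaps remain.

- Monotonicity compares the current state only with the earlier states of the same execution. It does not compare it with what could have been achieved in the elapsed time.
- Running times close to the off-line optimum of each individual input are known for meshes [16] and, up to an additive $n$, for rings [10]. We are not aware of such a result for general graphs.

We address both gaps with one guarantee. Let $\mathrm{top}_k(x)$ and $\mathrm{bot}_k(x)$ be the averages of the $k$ largest and of the $k$ smallest entries of $x$. We write $x\preceq_c y$ if
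$$\mathrm{top}_k(x)\le \mathrm{top}_k(y)+c\quad\text{and}\quad \mathrm{bot}_k(x)\ge \mathrm{bot}_k(y)-c\qquad\text{for all }1\le k\le n .$$
This is majorization with additive error $c$. In particular, it implies that the discrepancy of $x$ exceeds that of $y$ by at most $2c$.

Our main results are the following, where $x(t)$ is the load vector after $t$ rounds. The algorithms are randomized, the nodes know a bound $N$ on $n$ and on the loads, and the upper bounds hold with high probability.

- **Unit deals (Theorem 1).** There is a monotonic algorithm with $O(\log N)$-bit messages such that, for every $T$ and the outcome $y$ of every $T$-round schedule, $x(t)\preceq_5y$ from time $O((T+\Lambda)\log^6N)$ on. The algorithm knows neither $T$ nor $\Lambda$, and the schedule need not be monotonic.
- **No entrance fee (Corollary 1).** If some unit deal schedule reaches discrepancy $d\le K/2$ in $T$ rounds, the same algorithm reaches discrepancy at most $d+10$ in $O(T\log^6N)$ rounds.
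- **Large deals (Theorem 2).** Given $\epsilon\le K$, a monotonic algorithm achieves $x(t)\preceq_\epsilon y$ from time $O(T\,(K/\epsilon)\log^6N)$ on. This holds against all $T$-round schedules that keep the loads in their initial range. Here $N$ bounds the loads in units of $\epsilon/6$.
- **Lower bounds (Theorems 3 and 4).** With large deals, the factor $K/\epsilon$ is necessary even for centralized monotonic algorithms. With unit deals, a distributed algorithm cannot avoid some additive error.

*Remark:* These results do not subsume those of [8]. The algorithms there are deterministic, their time depends on $K$ logarithmically, and the discrete one ends with neighboring loads differing by at most 1.

The main difficulty is to keep the time nearly linear in $T$ while using short messages and only downhill transfers. Our algorithm first computes a plan by accelerated descent on a nonlinear potential. Virtual deals on the momentum vector keep this descent stable at nodes of high degree. The plan is then rounded to integers. Finally, it is carried out by a routing procedure that needs no queues, since downhill transfers cannot build a queue at an intermediate node.

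**Organization of the paper.** Section 1.1 gives two examples, and Section 1.2 reviews related work. Section 2 presents and analyzes the unit deal algorithm. Section 3 treats large deals, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Worst-Case vs Instance-Based Guarantees

Take two cliques of size $n/2$ joined by one edge. Give half of the nodes load $K$ and the others load 0. If all loaded nodes are in one clique, balancing takes $\Omega(nK)$ unit deal rounds. If each clique has half of them, $K/2$ rounds suffice. The two inputs have the same graph and the same multiset of loads, so no bound in terms of graph parameters and $K$ can separate them. Our algorithm reaches constant discrepancy on the second input in $O(K\log^6N)$ rounds.

Next, take a path with loads $0,1,\dots,n-1$. The discrete single proposal algorithm of [8] makes no deal here, although the discrepancy can be reduced to at most 1. A competitive algorithm must also move tokens across differences of 1. Such a deal only exchanges two loads, so it is useful only as part of a plan.

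### 1.2 Related Work

- **Worst-case bounds.** Rabani et al. [19] and Sauerwald and Sun [21] relate discrete balancing to the spectral bound for divisible loads. Berenbrink et al. [3] reach discrepancy 3 within that bound on every graph. Ghosh et al. [12] give time bounds for single-token algorithms that are tight for the worst initial load. Gilbert et al. [13] study dynamic graphs and separate short messages from load transfers as we do.
- **Instance-based bounds.** Meyer auf der Heide, Oesterdiekhoff and Wanka [16] introduced *strongly adaptive* algorithms, whose time is close to the off-line optimum of each input. They characterized that optimum on all networks and gave such an algorithm for meshes. Gehrke, Plaxton and Rajaraman [10] analyzed a local algorithm on rings.
- **Computing an assignment.** Feuilloley et al. [9] compute a locally balanced outcome, without charging for the congestion of moving the load. In client-server load balancing, assignments that are near-optimal for all norms [1, 2], or for the maximum load on unrelated machines [4], can be found in polylogarithmic time. There, every job crosses a single edge and no intermediate states arise.

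| Reference | Graphs | Rounds | Outcome | Compared with the optimum of the input |
|---|---|---|---|---|
| [12] | general | $O(K/\alpha)$ | discrepancy $O(\Delta^2\log n/\alpha)$ | no |
| [3] | general | spectral bound | discrepancy 3 | no |
| [8] | general | $O(nD\log(nK/D)+nD^2)$ | local imbalance 1 | no |
| [16] | meshes | almost OPT | balanced | at termination |
| [10] | rings | $4\,\mathrm{OPT}+n$ | balanced | at termination |
| Theorem 1 | general | $O((T+\Lambda)\log^6N)$ | $\preceq_5$ | for every $T$ |
| Theorem 2 | general | $O(T(K/\epsilon)\log^6N)$ | $\preceq_\epsilon$ | for every $T$ |

*Table 1. Here $\alpha$ is the edge expansion, $\Delta$ the maximum degree and $D$ the diameter. The transfers allowed in one round differ among the rows.*

We use several known ideas. Least majorized network flows go back to Veinott [22], and exponential flow laws correspond to entropic regularization [6]. The accelerated iteration and its energy function are Nesterov's [18], and momentum was used for load balancing in [17]. Our rounding adapts bit-by-bit flow rounding [5] and degree splitting along short trails [11]. Random delays come from packet routing [15]. Geometrically growing budgets are the standard way to make an algorithm interruptible [20].

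## 2 Unit Deal Load Balancing Algorithm

All nodes know a number $N$ that is at least $n$, at least the maximum load, and at least a sufficiently large constant. Identifiers and messages have $O(\log N)$ bits. *With high probability* (w.h.p.) means with probability at least $1-N^{-c}$, for any desired constant $c$. We write $a_+=\max(a,0)$. We use as a subroutine the algorithm of Israeli and Itai [14], which finds a maximal matching w.h.p. in $O(\log N)$ rounds with such messages.

A *flow* $f$ assigns a real number $f_{uv}\ge0$ to each ordered pair of neighbors. Let $\mathrm{in}_f(v)$ and $\mathrm{out}_f(v)$ be the total flow into and out of $v$. The *traffic* of $f$ is $\max_v(\mathrm{in}_f(v)+\mathrm{out}_f(v))$. Applying $f$ to $x$ gives the vector
$$x^f_v=x_v+\mathrm{in}_f(v)-\mathrm{out}_f(v).$$
A vector $y$ is *$T$-reachable* from $x$ if $y=x^f$ for a flow $f$ of traffic at most $T$. The outcome of any $T$-round unit deal schedule is $T$-reachable. We compete with all $T$-reachable vectors.

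The algorithm works in epochs, each with an integer *budget* $1\le C\le N^3$. Sections 2.1–2.3 describe the three parts of an epoch. In these sections, $x$ is the current load vector.

### 2.1 Planning Algorithm and Analysis

Throughout this sub-section we assume that the local imbalance of $x$ is at most $C$. No load is moved here. Set
$$\tau=\frac1{8\ln N},\quad \sigma=\frac{\tau^2}{2C},\quad \gamma=\frac{\sigma}{8\ln N},\quad \eta=N^{-4},\quad \beta=\frac{300C}{\gamma},\quad \kappa=\frac1{\sqrt\beta}.$$
Then $\gamma=1/(1024\,C\ln^3N)\ge N^{-4}$, $\ 1/\kappa=\Theta(C\log^{3/2}N)$, and $4\sigma\kappa\le\gamma/10$.

Each node $v$ simulates two *ports*, an entry $v^-$ and an exit $v^+$, joined by an *inner arc* $v^-\to v^+$. Each ordered pair $(u,v)$ of neighbors gives an *outer arc* $u^+\to v^-$. A vector on the nodes is extended to the ports by giving both ports the value of their node.

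For a vector $q$ on the ports and an arc $a$, let $d_a(q)$ be the value at the tail of $a$ minus the value at its head. The *current* of $a$ is
$$\varphi_a(q)=\begin{cases}\eta\, e^{d_a(q)/\gamma}&\text{if $a$ is outer,}\\ C\min\{1,\ d_a(q)_+/\gamma\}&\text{if $a$ is inner.}\end{cases}$$
Let $s_v(q)\in[0,C]$ be the inner current of $v$, and let $W_i(q)$ be the total outer current at port $i$.

Each current is a continuous non-decreasing function of $d_a$, so it has a convex primitive $\Phi_a$. Define the potential
$$\Phi(q)=\tfrac12\|q-x\|_2^2+\sum_a\Phi_a(d_a(q)).$$
It is 1-strongly convex, and its partial derivatives are
$$\partial_{v^+}\Phi=q_{v^+}-x_v-s_v+W_{v^+},\qquad \partial_{v^-}\Phi=q_{v^-}-x_v+s_v-W_{v^-}. \tag{1}$$
Let $q^*$ be its minimizer, and let $p^*_v=(q^*_{v^+}+q^*_{v^-})/2$. The construction is symmetric under negating all values and exchanging entries with exits.

Algorithm 1 approximates $q^*$. Its precision $\zeta$ is a power of two of order $N^{-c}$, for a large constant $c$.

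> **Algorithm 1: Planning**
>
> **Input:** loads $x$ and a budget $C$. **Output:** target loads $p$ and a flow $f$.
>
> 1. Set $q_{v^+}=r_{v^+}=x_v-C$ and $q_{v^-}=r_{v^-}=x_v+C$ for every $v$.
> 2. Repeat $\Theta(\kappa^{-1}\log N)$ times:
>    - (a) $z\leftarrow(q+\kappa r)/(1+\kappa)$.
>    - (b) $q\leftarrow z-\nabla\Phi(z)/\beta$ and $r\leftarrow(1-\kappa)r+\kappa(z-\nabla\Phi(z))$.
>    - (c) Clip each $r_i$ to $[x_i-2C,\,x_i+2C]$. Round $q$ and $r$ to multiples of $\zeta$.
>    - (d) Set $B=5C$. While $B>4\sigma$: find a maximal matching among the outer arcs with $d_a(r)>B/2$; on each matched arc, move $B/4$ of $r$ from the tail to the head; set $B\leftarrow 3B/4$.
> 3. Set $p_v=(r_{v^+}+r_{v^-})/2$. Let $f_{uv}$ be $\varphi_{u^+v^-}(r)/2$, rounded down to a multiple of $2^{-J}$, where $J=\lceil2\log_2N\rceil$.

We first study $q^*$, and then the iteration.

**Lemma 1.** *For every node $v$, port $i$ and outer arc $a$,*
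$$q^*_{v^+}\le q^*_{v^-},\qquad |q^*_i-x_i|\le2C,\qquad W_i(q^*)\le3C,\qquad d_a(q^*)\le\sigma .$$

*Proof.* By (1), at $q^*$ we have
$$q^*_{v^+}=x_v+s_v-W_{v^+}\le x_v+C,\qquad q^*_{v^-}=x_v-s_v+W_{v^-}\ge x_v-C.$$
If $q^*_{v^+}>q^*_{v^-}$, then $s_v=0$, and so $q^*_{v^+}\le x_v\le q^*_{v^-}$, a contradiction.

If all outer arcs at $v^+$ have $d_a\le0$, then $W_{v^+}\le n\eta\le1$, and so $q^*_{v^+}\ge x_v-1$. Otherwise, $q^*_{v^+}>q^*_{u^-}\ge x_u-C\ge x_v-2C$ for some neighbor $u$. In both cases $q^*_{v^+}\ge x_v-2C$, and hence $W_{v^+}\le3C$. Entries are symmetric. Finally, $d_a(q^*)\le\gamma\ln(3C/\eta)\le8\gamma\ln N=\sigma$. ∎

**Lemma 2.** *If $y$ is $C$-reachable from $x$, then $p^*\preceq_{1/5}y$.*

*Proof.* By symmetry it suffices to treat $\mathrm{top}_k$. Let $\theta$ be the $k$-th largest entry of $y$, so that
$$k\,\mathrm{top}_k(y)=k\theta+\sum_v(y_v-\theta)_+ .$$
Consider the convex function $\psi(t)=\tau\ln(1+e^{(t-\theta-1/8)/\tau})$. It satisfies
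$$0<\psi'<1,\qquad \psi''\le\psi'/\tau,\qquad \tau\psi'\le\psi,\qquad t-\theta-\tfrac18\le\psi(t)\le(t-\theta)_++\tau/N. \tag{2}$$

Let $y=x^g$, where $g$ has traffic at most $C$. Put $\hat g_a=2g_{uv}$ on the outer arc $u^+\to v^-$, and $\hat g_a=\mathrm{in}_g(v)+\mathrm{out}_g(v)\le C$ on the inner arc of $v$. As a flow on the ports, $\hat g$ turns $x$ into $y$, and at most $2C$ of it leaves any port. By (1), the currents $\varphi_a=\varphi_a(q^*)$ turn $x$ into $q^*$. Convexity therefore gives
$$\sum_i\bigl(\psi(q_i^*)-\psi(y_i)\bigr)\le\sum_i\psi'(q^*_i)(q^*_i-y_i)=\sum_{a=(i,j)}(\hat g_a-\varphi_a)\bigl(\psi'(q_i^*)-\psi'(q_j^*)\bigr).$$
We bound the term of each arc $a=(i,j)$.

- If $d_a(q^*)\le0$, the term is at most $\varphi_a$. This is at most $\eta$ for an outer arc, and it is 0 for an inner arc.
- If $d_a(q^*)>\sigma$, then $a$ is inner by Lemma 1. Thus $\varphi_a=C\ge\hat g_a$, and the term is at most 0.
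- Otherwise, the term is at most $\hat g_a\,\sigma\psi'(q_i^*)/\tau$ by (2).

The terms of the third kind with tail $i$ sum to at most $2C\sigma\psi'(q_i^*)/\tau=\tau\psi'(q^*_i)$. There are at most $n^2$ outer arcs. Hence
$$\sum_i\bigl(\psi(q^*_i)-\tau\psi'(q^*_i)\bigr)\le2\sum_v(y_v-\theta)_++2\tau+N^{-2}.$$

Let $\theta'=\theta+1/8+\tau$. By (2), $\psi(t)-\tau\psi'(t)\ge(t-\theta')_+$. Since $p_v^*$ is the average of two port values,
$$\sum_v(p^*_v-\theta')_+\le\sum_v(y_v-\theta)_++\tau+N^{-2}.$$
Finally, $k\,\mathrm{top}_k(p^*)\le k\theta'+\sum_v(p_v^*-\theta')_+$. So $\mathrm{top}_k(p^*)-\mathrm{top}_k(y)\le1/8+2\tau+N^{-2}\le1/5$. ∎

The curvature of $\Phi$ is unbounded, but it is small wherever all $W_i$ are $O(C)$. The virtual deals of step 2(d) keep the iteration in that region. From now on we assume that all computed matchings are maximal, which holds w.h.p.

**Lemma 3.** *At the start of every iteration:*

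1. *$W_i(q)\le100C$ for every port $i$;*
2. *$\|q-q^*\|_\infty\le5C$ and $\|r-q^*\|_\infty\le5C$;*
3. *$d_a(r)\le4\sigma$ for every outer arc $a$.*

*Moreover, all $W_i$ are at most $120C$ on the segment from $z$ to $q'=z-\nabla\Phi(z)/\beta$. Neither the clipping nor step 2(d) increases $\|r-q^*\|_2$.*

*Proof.* Initially all outer arcs have $d_a<0$, and the three items hold by Lemma 1. Assume that they hold at the start of an iteration.

*The vector $q$.* For an outer arc, $d_a(z)\le d_a(q)_++4\sigma\kappa\le d_a(q)_++\gamma/10$. Hence
$$W_i(z)\le e^{0.1}(100C+n\eta)\le120C.$$
We also have $\|z-q^*\|_\infty\le5C$, and so $\|z-x\|_\infty\le7C$. By (1), the step from $z$ to $q'$ raises an exit $i$ by at most $(8C-W_i(z))/\beta$. It lowers an entry $i$ by at most the same expression. Writing $W=W_i(z)$ and using $\beta\gamma=300C$, we obtain
$$W_i(q')\le W e^{(16C-W)/(300C)}\le120C\,e^{-104/300}<85C,$$
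because the middle expression increases with $W$ on $[0,300C]$. Rounding changes each current by a factor of at most $e^{2\zeta/\gamma}$, so item 1 is preserved. The claim about the segment follows from the convexity of $W_i$.

Since $\nabla\Phi(q^*)=0$, we can write $\nabla\Phi(z)=(I+M)(z-q^*)$. Here $M$ is the weighted Laplacian of the port graph, and the weight of an arc is the difference quotient of its current between $d_a(q^*)$ and $d_a(z)$ (or 0 if they are equal). This weight is non-negative. It is at most $C/\gamma$ on an inner arc, and at most $(\varphi_a(z)+\varphi_a(q^*))/\gamma$ on an outer arc.

All weighted degrees are therefore at most $124C/\gamma\le\beta-1$. So the matrix $I-(I+M)/\beta$ is non-negative, with row sums $1-1/\beta$. It follows that $\|q'-q^*\|_\infty\le5C(1-1/\beta)$, which leaves room for the rounding.

*The vector $r$.* The clipping box contains $q^*$, so clipping does not increase $\|r-q^*\|_2$. After step 2(c), every outer arc has $d_a(r)\le5C$.

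In step 2(d), exits only decrease and entries only increase. Suppose that all outer arcs have $d_a(r)\le B$. Every arc with $d_a(r)>B/2$ has a matched endpoint, so after the moves all outer arcs have $d_a(r)\le3B/4$. This proves item 3.

A matched exit $v^+$ stays above its partner $u^-$, whose value is at least $x_u-2C\ge x_v-3C$. Entries are symmetric. Thus $\|r-x\|_\infty\le3C$, which gives item 2.

Finally, a move on arc $a$ changes $\|r-q^*\|_2^2$ by
$$\tfrac B2\bigl(\tfrac B4-d_a(r)+d_a(q^*)\bigr).$$
This is negative, since $d_a(r)>B/2$ and $d_a(q^*)\le\sigma<B/4$. ∎

**Lemma 4.** *Algorithm 1 takes $O(C\log^{9/2}N)$ rounds. With high probability:*

1. *$f$ has traffic at most $4C$, and $\|x^f-p\|_\infty\le1/8$;*
2. *$f_{uv}>0$ implies $p_u>p_v$;*
3. *$p\preceq_{1/4}y$ for every $y$ that is $C$-reachable from $x$.*

*Proof.* An iteration consists of one exchange of values and $O(\log N)$ matchings. By Lemma 3, all transmitted values have $O(\log N)$ bits. This gives the time bound.

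Let $\mathcal E(q,r)=\Phi(q)-\Phi(q^*)+\frac12\|r-q^*\|_2^2$. In one iteration, write $h=\nabla\Phi(z)$, and let $q',r'$ be the results of step 2(b). By Lemma 3, the curvature of $\Phi$ on the segment from $z$ to $q'$ is at most $1+2\cdot121C/\gamma\le\beta$. Hence
$$\Phi(q')\le\Phi(z)-\tfrac{\kappa^2}2\|h\|_2^2. \tag{3}$$

Next, $r'-q^*=(1-\kappa)(r-q^*)+\kappa(z-q^*)-\kappa h$ and $\kappa(r-z)=z-q$. Expanding the square and using the convexity of the squared norm,
$$\begin{aligned}\tfrac12\|r'-q^*\|_2^2\le{}&\tfrac{1-\kappa}2\|r-q^*\|_2^2+\tfrac{\kappa^2}2\|h\|_2^2+(1-\kappa)\langle h,q-z\rangle\\&+\kappa\Bigl(\tfrac12\|z-q^*\|_2^2+\langle h,q^*-z\rangle\Bigr).\end{aligned}$$
By convexity, $\langle h,q-z\rangle\le\Phi(q)-\Phi(z)$. By strong convexity, the last bracket is at most $\Phi(q^*)-\Phi(z)$. Adding (3) yields
$$\mathcal E(q',r')\le(1-\kappa)\,\mathcal E(q,r).$$

By Lemma 3, the clipping and step 2(d) do not increase $\mathcal E$. The gradient has entries $O(C)$ at the relevant points. So rounding adds $O(nC\zeta)$ to $\mathcal E$, and initially $\mathcal E=O(nC^2)$. After $j$ iterations,
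$$\mathcal E=O\bigl((1-\kappa)^jnC^2+nC\zeta/\kappa\bigr).$$
With suitable constants, we end with $\|r-q^*\|_\infty\le N^{-10}$.

Item 3 now follows from Lemma 2. By (1), the halved outer currents at $q^*$ form a flow in $G$ that turns $x$ into $p^*$. By Lemma 1, its traffic is at most $3C$. Replacing $q^*$ by $r$ changes each outer current by a factor of $1\pm O(N^{-6})$, and rounding changes each flow value by at most $N^{-2}$. This gives item 1.

If $f_{uv}>0$, then $\varphi_{u^+v^-}(r)\ge N^{-2}$, and so $r_{u^+}-r_{v^-}\ge\gamma$. By Lemma 1, $p_u\ge r_{u^+}-N^{-10}$ and $p_v\le r_{v^-}+N^{-10}$. This gives item 2. ∎

### 2.2 Rounding Algorithm and Analysis

By Lemma 4, the support of $f$ is acyclic. Rounding each edge separately could cause an error proportional to the degree. We therefore round along trails. Let $\xi=1/(80CJ)$.

> **Algorithm 2: Rounding**
>
> **Input:** an acyclic flow $f$ of traffic at most $4C$, in multiples of $2^{-J}$. **Output:** an integer flow $F$.
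>
> For $j=J,J-1,\dots,1$:
>
> 1. Call an edge *odd* if its flow is an odd multiple of $2^{-j}$.
> 2. Each node pairs its incoming odd edges with each other, and its outgoing odd edges with each other. If one edge of each kind remains, these two form a *mixed* pair.
> 3. A node with $m$ pairs dissolves $\lceil\xi m\rceil$ of them, chosen uniformly at random.
> 4. The remaining pairs link the odd edges into open or closed trails. Each trail chooses a direction. Add $2^{-j}$ to its forward edges, and subtract $2^{-j}$ from its backward edges.

**Lemma 5.** *With high probability, Algorithm 2 takes $O(C\log^3N)$ rounds. The flow $F$ is integral, its support is contained in that of $f$, its traffic is at most $10C$, and $\|x^F-x^f\|_\infty\le3+1/8$.*

*Proof.* Iteration $j$ makes all values multiples of $2^{-(j-1)}$. It keeps them non-negative and does not change zeros.

Assume that the traffic is at most $10C$ before iteration $j$, and consider a node with $m$ pairs. Then $2m\,2^{-j}\le10C$. An intact pair does not change the net flow at the node. It does not change the traffic at the node either, unless it is the mixed pair. At most $2\xi m+3$ odd edges at the node belong to no intact pair.

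So the net flow changes by at most $1/(8J)+3\cdot2^{-j}$, and the traffic by at most $1/(8J)+5\cdot2^{-j}$. Summing over $j$ gives the error bound. It also shows that the traffic stays below $4C+6\le10C$.

Consider the trails before step 3. Any $h$ given pairs all stay intact with probability at most $(1-\xi)^h$. By a union bound over runs of consecutive pairs, w.h.p. all trails in step 4 have $O(\xi^{-1}\log N)=O(C\log^2N)$ edges. Each trail finds its edge with the smallest name and adopts the direction of that edge. The trails are edge-disjoint, so they do this concurrently in $O(C\log^2N)$ rounds. ∎

### 2.3 Routing Algorithm and Analysis

A flow cannot always be executed by monotonic deals. We show that enough of it can be executed to bring every node down to a prescribed ceiling.

The input is an acyclic integer flow $R$ of traffic at most $A=10C$, and integer *ceilings* $U_v$, such that
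$$R_{uv}>0\ \Rightarrow\ U_u\ge U_v,\qquad\text{and}\qquad x_v^R\le U_v-1\ \text{ for all }v. \tag{4}$$
Let $w_v=x_v-U_v$. We call $v$ *positive* or *negative* according to the sign of $w_v$.

A *legal deal* moves a token from $u$ to $v$, where $R_{uv}>0$, $w_u\ge1$ and $w_v\le0$, and it decreases $R_{uv}$ by 1. It is monotonic, since $x_u-x_v\ge w_u-w_v\ge1$. It does not change $x^R$, so it preserves (4). A legal deal to a negative node is a *delivery*.

We regard $R_{uv}$ as that many parallel *units* from $u$ to $v$. Let $b=\Theta(\log N)$ and $\ell=\Theta(b\log N)$, with sufficiently large constants.

> **Algorithm 3: Routing**
>
> **Input:** $x$, $R$ and $U$ satisfying (4). **Output:** loads $x'\le U$.
>
> Repeat the following *phase* $\Theta(\log N)$ times.
>
> 1. **Routes.** Each node $v$ declares $\min\{\mathrm{in}_R(v),(-w_v)_+\}$ of its incoming units *terminal*. It gives its other incoming units distinct successors among its outgoing units, uniformly at random. It then picks $(w_v)_+$ outgoing units that have no predecessor. Each of these starts a *route*, which follows successors up to a terminal unit.
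> 2. **Types.** Each node picks a uniformly random *type* in $\{0,1,2\}$. A route is *active* if it starts at a node of type 2.
> 3. **Blocks.** The first node of a route is its block 0. Its other nodes are cut into consecutive blocks $1,2,\dots$ of $\ell$ nodes, where the last block may be shorter. Each route picks a uniformly random delay $t_0\in\{0,\dots,A-1\}$. Its block $j$ is *due in frame* $t_0+j$.
> 4. **Stops.** For each frame $t$, each node of type $t\bmod2$ offers itself to one uniformly random block that contains it and is due in frame $t$, if there is one. The *stop* of block 0 is its only node, and the stop of the last block is the end of the route. The stop of any other block is its first node that offers itself to that block.
> 5. **Legs.** The part of a route between the stops of blocks $j-1$ and $j$ is a *leg* of frame $t_0+j$. Frame by frame, execute the legs of the active routes, with intersecting legs taking turns. A leg is executed as follows.
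>    - (a) If it is the first leg and its first node is not positive, *cancel* the route.
>    - (b) If it contains a negative node, cut it at the first such node and discard the rest of the route.
>    - (c) Make legal deals along it, using each of its units at most once, until none is possible.

**Lemma 6.** *Step 1 is well defined. With high probability, all stops of a phase exist, and the phase takes $O(A\log^5N)$ rounds.*

*Proof.* Condition (4) says that $\mathrm{out}_R(v)\ge\mathrm{in}_R(v)+w_v+1$. Hence the successors can be chosen, and at least $(w_v)_+$ outgoing units remain without a predecessor. If $v$ has any outgoing unit, at least one remains without a predecessor.

So a given outgoing unit has no predecessor with probability at least $1/A$. Following predecessors from a fixed unit visits distinct nodes, as $R$ is acyclic, and these nodes choose independently. There are at most $nA$ units. Thus w.h.p. all routes are simple paths of length $O(A\log N)$, and there are $O(A)$ frames.

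A node lies on at most $A$ routes. For each of them, the block containing the node is due in a given frame with probability at most $1/A$, independently. By the Chernoff bound, w.h.p. every node lies in at most $b$ blocks due in any one frame.

Fix routes and delays with this property. Each node of a given block offers itself to that block with probability at least $1/(3b)$, independently of the other nodes. So w.h.p. every block of $\ell$ nodes has a stop.

It remains to implement a frame. Sending one message along every block or leg of the frame takes $O(\ell b)$ rounds. A constant number of such passes traces the newly due blocks, by following successors, and determines their stops and legs.

A leg has at most $2\ell$ nodes, and a node lies on at most $2b$ legs of the frame. So each leg meets at most $4\ell b$ others. We color the legs with $8\ell b$ colors. Each uncolored leg tries a random color, and keeps it if no intersecting leg holds or tries that color. A trial succeeds with probability at least $1/2$, so $O(\log N)$ passes suffice w.h.p.

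The colors are executed one after another. Legs of the same color are disjoint, and each takes $O(\ell)$ rounds by alternating between its odd and even edges. A frame therefore takes $O(\ell b\log N+\ell^2b)=O(\log^5N)$ rounds. ∎

The next lemma shows that a route can pass over the waiting tokens of other routes without destroying them.

**Lemma 7.** *Suppose that step 5(c) starts on a leg whose first node is positive. When it ends:*

1. *every other node of the leg that was positive is positive;*
2. *if the last node was negative, a delivery has been made, and otherwise the last node is positive.*

*Proof.* By step 5(b), only the last node can be negative at the start. We show, by induction along the leg, that both endpoints of every unused unit are positive at the end.

The tail of an unused unit has given nothing away. If it is the first node, it is still positive. If the preceding unit was used, the tail has gained a token and is positive. If the preceding unit was not used, the tail is positive by induction. Since no legal deal remains, the head is positive too.

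Now consider any node other than the first. Either its incoming unit is unused, and then it is positive, or it has received a token and given away at most one. The last node gives nothing away. Both items follow. ∎

**Lemma 8.** *Algorithm 3 takes $O(A\log^6N)$ rounds and makes only legal deals. With high probability, it ends with $\min\{x_v,U_v\}\le x'_v\le U_v$ for all $v$.*

*Proof.* The lower bound holds since only positive nodes give tokens away. For the upper bound, let
$$\Psi=\sum_v(w_v)_++\sum_v(w_v-1)_+ .$$
A legal deal decreases the first sum by 1 if it is a delivery, and leaves it unchanged otherwise. It increases no term of the second sum. Consider a phase in which the events of Lemma 6 hold. Let $D_1$ and $D_2$ be the decreases of the two sums during this phase.

We first show, by induction on the order of execution, that every leg reaching step 5(c) starts at a positive node. For first legs this is ensured by step 5(a). Any other leg, say of frame $t+1$, starts at a stop $v$ of type $t\bmod 2$. By Lemma 7, $v$ was positive after the preceding leg of the route. By the same lemma, it can cease to be positive only as the first node of a leg. Legs of frame $t$ start at nodes of the other two types. Only one leg of frame $t+1$ starts at $v$, because $v$ made a single offer in frame $t$. So $v$ is still positive.

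Consequently, every active route is of one of three kinds.

- *It makes a delivery.* There are at most $D_1$ such routes.
- *It reaches its end $v$ without meeting a negative node.* At the start of the phase, $w_v=-k$ for some $k\ge1$, and at most $k$ routes end at $v$. Since $v$ is no longer negative, it has received $k$ deliveries. So there are at most $D_1$ such routes in total.
- *It is cancelled at its start $v$.* At the start of the phase, $w_v=k\ge1$, and $k$ routes start at $v$. As $v$ has type 2, it is the first node only of the first legs of these routes. The earliest of them therefore finds $v$ positive, and at most $k-1$ are cancelled. Meanwhile, $(w_v-1)_+$ has fallen from $k-1$ to 0. So there are at most $D_2$ such routes in total.

Thus $D_1+D_2$ is at least half the number of active routes. The expected number of active routes is $\frac13\sum_v(w_v)_+\ge\Psi/6$.

If the events of Lemma 6 fail, the phase is cut off at its time limit. It has made only legal deals, so $\Psi$ has not increased. Each phase therefore multiplies the expectation of $\Psi$ by at most $12/13$. Initially $\Psi\le2nA$, by (4). Hence w.h.p. $\Psi=0$ after $O(\log N)$ phases. ∎

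Algorithm 3 has a mirror image, obtained by negating the loads and reversing the flow. It takes integer *floors* $U'_v$ such that $R_{uv}>0$ implies $U'_u\ge U'_v$, and $x^R_v\ge U_v'+1$. Its deals are monotonic and follow $R$. With high probability, it ends with $U'_v\le x'_v\le\max\{x_v,U'_v\}$.

### 2.4 Anytime Algorithm and Analysis

> **Algorithm 4: Anytime Load Balancing**
>
> For $C=1,50,50^2,\dots$, as long as $C\le N^3$, run the following epoch.
>
> 1. Compute $p$ and $f$ from the current loads by Algorithm 1.
> 2. Round $f$ to $F$ by Algorithm 2.
> 3. Run Algorithm 3 with $R=F$ and $U_v=\lfloor p_v+17/4\rfloor$.
> 4. Run its mirror image with the remaining flow $R$ and $U'_v=\lceil p_v-17/4\rceil$.

The assumption of Section 2.1 may fail in early epochs, and random choices may fail in any epoch. We make such epochs harmless as follows.

Each subroutine runs for a fixed number of rounds, given by its time bound. A node whose numbers exceed the message size stays idle until the next epoch. Every deal is concluded by a proposal and an acceptance. In this exchange, the two nodes check that the sender has the larger load, that neither has another deal in that round, and that each has made fewer than $10C$ deals in the epoch.

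**Lemma 9.** *Suppose that the epoch with budget $C$ starts with loads $x$ of local imbalance at most $C$. With high probability, it ends with loads $x'$ such that $x'\preceq_5y$ for every $y$ that is $C$-reachable from $x$.*

*Proof.* By Lemmas 4 and 5, $\|x^F-p\|_\infty\le13/4$, and $F_{uv}>0$ implies $p_u>p_v$. Since $x^F$ is integral, condition (4) and its mirror image hold. Legal deals preserve both of them. All deals of the epoch use distinct units of $F$, so the limit of $10C$ deals never interferes.

By Lemma 8, step 3 achieves $x\le U$. Step 4 achieves $x\ge U'$, and it keeps $x\le U$ because $U'\le U$. Thus $\|x'-p\|_\infty\le17/4$. Together with $p\preceq_{1/4}y$, this proves the lemma. ∎

**Theorem 1.** *Algorithm 4 uses $O(\log N)$-bit messages and always makes only monotonic unit deals. There is a constant $c_0$ such that, on every connected graph and for every initial integer load vector $x$, the following holds with high probability. For all $T\ge1$, all $y$ that are $T$-reachable from $x$, and all $t\ge c_0(T+\Lambda)\log^6N$,*
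$$x(t)\preceq_5y .$$

*Proof.* Monotonicity is enforced in every deal. A monotonic deal replaces two loads by two values between them with the same sum. So no $\mathrm{top}_k$ ever increases, and no $\mathrm{bot}_k$ ever decreases.

The uniform vector is $2N^2$-reachable, by sending the surplus along simple paths. Among all vectors with the same sum, it is the best for every $\mathrm{top}_k$ and $\mathrm{bot}_k$. We may therefore assume that $T\le2N^2$.

Consider the first epoch with $C\ge2\max\{T,\Lambda\}$. Its budget is at most $100\max\{T,\Lambda\}\le N^3$. By Lemmas 4, 5 and 8, it ends by time $O(C\log^6N)$.

In the earlier epochs, each node made at most $10C/49\le C/4$ deals. So when this epoch starts, the local imbalance is at most $\Lambda+C/2\le C$. Moreover, reversing the earlier deals and adding the flow that leads to $y$ gives a flow of traffic at most $C/4+T\le C$. Hence $y$ is $C$-reachable from the current loads.

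By Lemma 9, $x(t)\preceq_5y$ at the end of the epoch, and by monotonicity at all later times. A union bound over the $O(\log N)$ epochs covers all $T$ and $y$ at once. ∎

**Corollary 1.** *If some unit deal schedule reaches discrepancy $d\le K/2$ in $T$ rounds, then w.h.p. Algorithm 4 reaches discrepancy at most $d+10$ in $O(T\log^6N)$ rounds.*

*Proof.* A round decreases the discrepancy by at most 2. So $T\ge K/4\ge\Lambda/4$, and Theorem 1 applies. ∎

*Remark:* The guarantee also controls the quadratic potential used in [8]. If $x\preceq_cy$, then $\sum_v(x_v-\theta-c)_+\le\sum_v(y_v-\theta)_+$ for every $\theta$, as is seen by taking $k$ to be the number of non-zero terms on the left. Let $\mu$ be the average load. Integrating over $\theta\ge\mu$, and adding the symmetric inequality, gives
$$\sum_v\bigl((|x_v-\mu|-c)_+\bigr)^2\le\sum_v(y_v-\mu)^2 .$$
So the standard deviation of the loads is also at most that of $y$ plus $c$.

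## 3 Large Deal Load Balancing Algorithm

We now allow deals of any size, as in [8]. The nodes are given an accuracy $0<\epsilon\le K$, and we put $g=\epsilon/6$. Loads may be real. They may also be required to stay integral, provided that $g$ is an integer. The partners of a deal may tell each other their exact loads. The bound $N$ is now at least $n$ and at least $\max_vx_v/g$.

> **Algorithm 5: Large Deals**
>
> Run Algorithm 4 on the integer loads $X_v=\lfloor x_v/g\rfloor$. Whenever it moves a token from $u$ to $v$, transfer the amount $g$ if $X_u-X_v\ge2$, and the amount $x_u-x_v$ if $X_u-X_v=1$.

**Theorem 2.** *Algorithm 5 makes only monotonic deals. With high probability, the following holds for all $T\ge1$. If $y$ is the outcome of a $T$-round schedule that keeps all loads within their initial range, then $x(t)\preceq_\epsilon y$ from time $O(T\,(K/\epsilon)\log^6N)$ on.*

*Proof.* If $X_u-X_v\ge2$, then $x_u-x_v>g$. If $X_u-X_v=1$, the deal exchanges the two loads. In both cases the deal is monotonic and preserves the relation $X=\lfloor x/g\rfloor$.

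Every deal of the schedule has size at most $K$. So $y=x^f$ for a flow $f$ of traffic at most $TK$. The vector $Y=X^{f/g}$ is $(TK/g)$-reachable from the initial vector $X$, whose local imbalance is at most $K/g+1$. By Theorem 1, $X(t)\preceq_5Y$ from the stated time on.

Entry by entry, $gY\le y<gY+g$ and $gX(t)\le x(t)<gX(t)+g$. Hence $x(t)\preceq_{6g}y$. ∎

## 4 Lower Bounds

The factor $K/\epsilon$ in Theorem 2 is inherent in the anytime requirement. To be good early, an algorithm must remove all large load differences. A schedule with a later deadline can keep them for a while, and use them to carry load through a bottleneck.

Let $\mathrm{OPT}(T)$ be the infimum of the discrepancies reached by $T$-round schedules of monotonic large deals.

**Theorem 3.** *Let $\epsilon>0$, let $m\ge3$ be an integer, and let $K=8m\epsilon$. There is an input with $O(m^2)$ nodes and discrepancy $K$ with the following property. Consider any schedule in which the maximum load never increases and the minimum load never decreases. Suppose that, for an integer $\rho$ and every $T\ge1$, its discrepancy at time $\rho T$ is at most $\mathrm{OPT}(T)+2\epsilon$. Then $\rho\ge K/(384\epsilon)$.*

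*Proof.* Let $a=4\epsilon$ and $P=ma$, so that $K=2P$. The graph consists of two cliques. Each has a *gate* of load $P$, and the two gates are joined by an edge, the *bridge*. The other nodes are as follows.

- The left clique has $m$ *peaks* of load $2P$, $m$ *pits* of load 0, and $m^2$ nodes of load $P+a$.
- The right clique has $m$ *spare* nodes of load $P$, and $m^2$ nodes of load $P-a$.

The average load is $P$. Pairing the peaks with the pits shows that $\mathrm{OPT}(1)\le2a$.

We also have $\mathrm{OPT}(4m)=0$. In $3m$ rounds, pass the amount $P$ from each peak through the two gates to its own spare node. In $m$ further rounds, each spare node gives $a$ to each of $m$ nodes of load $P-a$. In the same rounds, each pit receives $a$ from each of $m$ nodes of load $P+a$. All these deals are monotonic.

Now consider the given schedule. At time $4m\rho$, all its loads are at least $P-2\epsilon=P-a/2$. So by then the right clique has gained at least
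$$m^2a-(m^2+m+1)\,a/2\ \ge\ m^2a/4 .$$

A node makes at most one deal in a round and stays within the current load range. So no deal exceeds the current discrepancy. The bridge thus carries at most $2ma$ in each of the first $\rho$ rounds. From time $\rho$ on, the discrepancy is at most $2a+2\epsilon=5a/2$, and the bridge carries at most that much per round. Therefore
$$m^2a/4\le2ma\rho+4m\rho\cdot5a/2=12\,ma\rho ,$$
and $\rho\ge m/48=K/(384\epsilon)$. ∎

The guarantee of Theorem 2 implies the hypothesis of Theorem 3. Hence its slowdown is optimal up to the factor $O(\log^6N)$. We finally show that the additive error in Theorem 1 cannot be replaced by zero.

**Theorem 4.** *On a path with an even number $n$ of nodes, there are two inputs with $\Lambda=2$, each of which is brought to discrepancy 0 by one round of monotonic unit deals. For every distributed algorithm and every time $t=o(n)$, on one of these inputs the discrepancy at time $t$ is positive with probability at least $1/2$.*

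*Proof.* The first input is $2,0,2,0,\dots,2,0$. The second is obtained from it by changing the first and the last load to 1. They are balanced by the matchings $\{1,2\},\{3,4\},\dots$ and $\{2,3\},\{4,5\},\dots$, respectively.

To reach discrepancy 0, the net number of tokens crossing the middle edge must take a prescribed value. This value differs by 1 between the two inputs. But the inputs differ only at the ends of the path. So for $t=o(n)$ and large $n$, the net number of crossings up to time $t$ has the same distribution on both. ∎

## 5 Conclusions

Monotonic local deals can follow the off-line optimum of every input on every graph. With unit deals, the cost is a polylogarithmic slowdown, a constant additive error, and a start-up time nearly linear in the local imbalance. With large deals, the best slowdown for additive error $\epsilon$ is $K/\epsilon$, up to polylogarithmic factors.

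Several questions remain open. We do not know whether Theorem 1 can be achieved deterministically with short messages, whether its additive error can be lowered to 1, or whether the term $\Lambda$ can be removed. We have not tried to optimize the exponent of the logarithm.
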